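\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\sloppy

\title{Order-Optimal Blind MRAM Writes for \\ Gaussian Random Walks via \\ Two-Sided Water-filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reliable writing is a major energy cost of magnetic random-access memory (MRAM). For independent data, Kim \emph{et al.} reduced the mean squared error (MSE) of a $B$-bit word by water-filling, with weight $4^b$ on bit $b$. In this paper, we determine how much more can be gained when successive words differ by about $\sigma=2^s$. We keep their exponential failure model, store the word in exactly $B$ cells, and require \emph{blind} pulses, whose currents and durations depend on neither the data nor the memory content. For a Gaussian random walk and any normalized energy budget of at least one, we find the optimal MSE over all bijective number formats, readers, and randomized pulse schedules. Up to factors that depend only on the device, it is the water-filling value for the two-sided weights $\min\{4^b,\sigma^3 2^{-b}\}$. The Gray code attains this value, and above bit $s$ it gives \emph{less} energy to more significant bits. Consequently, any fixed ratio $\MSE/\sigma^2$ is achievable with an expected energy per write that does not depend on $B$. Natural binary with its usual reader needs energy at least $(B-s)^2/3$ once this ratio is at most $1/600$. The lower bound also shows that, for independent data, no bijective format or blind schedule improves on the original water-filling by more than a device-dependent constant factor.
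\end{abstract}

\section{Introduction}

An MRAM cell is written by a current pulse that switches its magnetization only with some probability. The failure probability decays exponentially with the pulse energy~\cite{Khvalkovskiy2013}, so error tolerant applications can trade fidelity for energy. Kim, Jeon, Choi, Guyot, and Cassuto~\cite{Kim2021} (see also~\cite{Kim2020}) optimized this trade-off by giving each bit position its own pulse. For a $B$-bit word and an energy budget $\cE>2B(B-1)\log 2$, their water-filling solution achieves
\begin{equation}\label{eq:source}
\MSE=\frac{c}{2}\cdot B\,2^{B-1}\exp\left(-\frac{\cE}{2B}\right),
\end{equation}
where $c$ is a device coefficient. This is exponentially better than uniform allocation. Still, a fixed MSE costs $\Theta(B^2)$ energy per write.

Their analysis assumes that the new word is independent of the old one. However, a failed write does not flip a bit. It leaves the \emph{old} bit in place. In~\cite{Kim2021}, this property accounts for the factor $\frac12$ in \eqref{eq:source}. For counters, sensor values, and iteratively updated parameters, the old bit belongs to a nearby number, and the same property should be worth much more.

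In this paper, we quantify this gain for data whose increments are of order $\sigma=2^s$. As in~\cite{Kim2021}, the memory has no spare cells, and the currents and durations are chosen without looking at the data or reading the cells. We optimize the number format, the reader, and the schedule of pulses, which may be random and may skip cells. The answer is a water-filling value $\W(\cE)$ in which the weight $4^b$ of bit $b$ is replaced by
\begin{equation}\label{eq:weights}
w_b=\min\left\{4^b,\ \sigma^3 2^{-b}\right\},\qquad b=0,\ldots,B-1.
\end{equation}
The weights peak at $b=s$ and fall on both sides. For $\cE\ge1$, a Gray-coded scheme achieves MSE $O(\W(\cE))$ on every slowly varying stream with uniform marginals (Theorem~\ref{thm:upper}). For a Gaussian random walk, every scheme in the model has MSE $\Omega(\W(\cE))$ (Theorem~\ref{thm:lower}). The constants do not depend on $B$, $\sigma$, or $\cE$. In particular, the energy needed for a given ratio $\MSE/\sigma^2$ is bounded independently of $B$. For natural binary with its usual reader and a small ratio, it remains quadratic in $B-s$ under every schedule (Theorem~\ref{thm:binary}).

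The lower bound is the main difficulty, since the format is arbitrary and the memory holds a mixture of bits written at many different times. We first remove the history by an entropy inequality, which uses the absence of spare cells. We then show that a set of cells can be left stale at small cost only if its content is nearly uniform on a slowly changing set of patterns. On such uniform distributions, the squared Hellinger distance dominates the total variation distance. This step produces the exponents in $\sigma^3 2^{-b}$.

Unequal energy allocation over bit positions goes back to weighted PCM~\cite{Bedrosian1958} and was developed for SRAMs in~\cite{Kim2018}. The choice of number format has mostly been studied for errors that are unrelated to earlier data. For equally likely single-bit flips, natural binary minimizes the MSE~\cite{Crimmins1969} and the moments of order between one and two~\cite{Tian2026}. Recently, formats and write parameters of flash memories were optimized jointly by an alternating algorithm~\cite{Ryu2026}. Write-efficient memory codes~\cite{Ahlswede1989} and early write termination~\cite{Zhou2009} do exploit the old content, but they need to know or sense it.

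The usefulness of the Gray code~\cite{Gray1953} for reading a changing value is classical: a bit sampled just before its transition causes only a small error. Our construction builds on this idea. Bund, Lenzen, and Medina~\cite{Bund2026} study a related worst-case question for metastable bits and show that codes without redundancy can preserve only unit uncertainty. To our knowledge, neither the energy allocation \eqref{eq:weights} nor a matching lower bound over all formats has appeared before.

Sections~\ref{sec:model} and~\ref{sec:metrics} give the model and the metrics. Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:lower} presents the lower bound. Section~\ref{sec:reduction} evaluates the gain, Section~\ref{sec:numerical} gives a numerical example, and Section~\ref{sec:conclusion} discusses the scope of the results. Logarithms are natural unless a base is shown, and $\log^+x=\max\{\log x,0\}$.

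\section{Basic Model of Repeated MRAM Writes}\label{sec:model}

\subsection{Blind Write Schemes}

A pulse of normalized current $i>1$ and duration $t\ge0$ has energy $e=i^2t$. We use the failure proxy of~\cite{Kim2021}, capped at one:
\begin{equation}
p(i,t)=\min\left\{1,\ c\exp(-2(i-1)t)\right\}.
\end{equation}
Here $c=\pi^2\Delta/4$, where $\Delta$ is the thermal stability factor, and we assume $c\ge1$. Since $i-1\le i^2/4$,
\begin{equation}\label{eq:pulse}
p(i,t)\ge\min\{1,\ c\exp(-e/2)\}\ge\exp(-e/2).
\end{equation}
The first inequality is an equality for $i=2$, the optimal single-bit current found in~\cite{Kim2021}. Our constructions use $i=2$ throughout. Skipping a cell means $t=0$ and counts as a failure. We impose no latency constraint.

Let $N=2^B$ and $\cX=\{0,\ldots,N-1\}$. A random stream $X_0,X_1,\ldots\in\cX$ is written to the same $B$ cells.

\begin{definition}[Blind Scheme]\label{def:scheme}
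A blind scheme consists of
\begin{itemize}
\item a \emph{format}, which is a bijection $\phi=(\phi_0,\ldots,\phi_{B-1}):\cX\to\{0,1\}^B$;
\item a \emph{schedule}, which is a possibly random array of pulses $(i,t)$, one for each cell and each time $n\ge1$, independent of the stream;
\item a \emph{reader}, which is a function $\psi_n:\{0,1\}^B\to\mathbb{R}$ for each $n\ge1$.
\end{itemize}
The initial content is $M_0=\phi(X_0)$. At time $n$, cell $b$ becomes $\phi_b(X_n)$ if its pulse succeeds and keeps its value otherwise. The resulting content is $M_n$. Given the schedule, the failures are independent of each other and of the stream.
\end{definition}

At time $n$, cell $b$ holds $\phi_b(X_{n-a_b})$, where its \emph{age} $a_b\in\{0,\ldots,n\}$ is the time since its last successful write or since initialization. The ages are independent of the stream. A cell of positive age is called \emph{stale}.

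\subsection{Slowly Varying Data}

Throughout, $\sigma=2^s$ for an integer $s\ge0$.

\begin{definition}[Slow Stream]\label{def:slow}
A stream is \emph{$\sigma$-slow} if every $X_n$ is uniform on $\cX$ and
\begin{equation}\label{eq:slow}
\E\left[(X_n-X_{n-a})^4\mid X_n\right]\le(8a\sigma)^4,\qquad 1\le a\le n.
\end{equation}
\end{definition}

This includes every stream with uniform marginals and increments bounded by $8\sigma$. No Markov property is required. For lower bounds, we use one specific stream.

\begin{definition}[Gaussian Random Walk]\label{def:walk}
Let $g$ be the density of $\mathcal N(0,2\sigma^2)$. The \emph{Gaussian random walk} starts with $X_0$ uniform on $\cX$. Given $X_n$, draw $R_n$ with density $g(\cdot-X_n)$. Then choose $X_{n+1}=x\in\cX$ with probability proportional to $g(R_n-x)$.
\end{definition}

This is the usual data-augmentation chain~\cite{Tanner1987}. Away from the ends of $\cX$, its steps are approximately Gaussian with standard deviation $2\sigma$.

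\begin{lemma}\label{lem:walk}
The Gaussian random walk is $\sigma$-slow. Its transition probability from $x$ to $y$ is at least $1/(11\sigma)$ whenever $|x-y|\le2\sigma$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:walk}.
\end{IEEEproof}

\section{Metrics for Repeated Write Operations}\label{sec:metrics}

\begin{definition}[Energy and MSE]
The energy $\En_n$ is the expected total energy of the $B$ pulses at time $n$. The fidelity metric is $\MSE_n=\E[(X_n-\psi_n(M_n))^2]$.
\end{definition}

\begin{definition}[Two-Sided Water-filling Value]
For $\cE\ge0$ and the weights \eqref{eq:weights},
\begin{equation}\label{eq:W}
\W(\cE)=\min\left\{\sum_{b=0}^{B-1}w_b\exp(-e_b/2)\ :\ e_b\ge0,\ \sum_{b=0}^{B-1}e_b\le\cE\right\}.
\end{equation}
\end{definition}

The function $\W$ is convex and decreasing. The KKT conditions give $e_b=2\log^+(w_b/\mu)$, where the \emph{level} $\mu\in(0,\max_b w_b]$ satisfies
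\begin{equation}\label{eq:level}
\sum_b\log^+\frac{w_b}{\mu}=\frac{\cE}{2},\qquad \W(\cE)=\sum_b\min\{w_b,\mu\}.
\end{equation}
If $s\ge B-1$, then $w_b=4^b$, and \eqref{eq:W} is the problem of~\cite{Kim2021} with all currents equal to $2$.

\begin{remark}[Shape of the Weights]\label{rem:weights}
The weights grow by a factor of $4$ up to $b=\min\{s,B-1\}$ and then shrink by a factor of $2$. Let $w_{(1)}\le\cdots\le w_{(B)}$ be the sorted weights. The following facts are immediate.
\begin{enumerate}
\item[(a)] $w_{(B)}\le\sigma^2$ and $w_{(j+1)}\le4w_{(j)}$.
\item[(b)] The weights that are at most $y$ have sum at most $4y$.
\item[(c)] For $x\ge1$, at most $2(1+\log_2x)$ weights lie in $[y,xy]$.
\end{enumerate}
\end{remark}

\section{Proposed Two-Sided Water-filling Algorithm}\label{sec:algorithm}

\subsection{Stale Cells in the Gray Code}

In the reflected Gray code, $\phi_b(x)$ is the exclusive OR of binary digits $b$ and $b+1$ of $x$. Divide $\cX$ into aligned blocks of length $2^{b+1}$. Cell $b$ changes exactly at the midpoints of these blocks, and flipping cell $b$ reflects $x$ about the midpoint of its block. Let $\delta_b(x)$ be the distance from $x$ to that midpoint.

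Suppose that $2^b\gg\sigma$ and that cell $b$ has age one. It is wrong only if the stream has just crossed a midpoint, which has probability of order $\sigma2^{-b}$. The reflection then causes a squared error of order $\sigma^2$. The product of the two is the second term of \eqref{eq:weights}. The next lemma allows any number of stale cells with any ages.

\begin{lemma}\label{lem:gray}
For the Gray code with reader $\phi^{-1}$ and any $\sigma$-slow stream,
\begin{align}
\MSE_n&\le20\sum_b\E\left[\delta_b(X_n)^2\,\mathbf 1\{|X_n-X_{n-a_b}|>\delta_b(X_n)\}\right]\label{eq:gray1}\\
&\le20\sum_b\E\left[\min\left\{4^b\,\mathbf 1\{a_b\ge1\},\ 1024\,a_b^3\sigma^32^{-b}\right\}\right].\label{eq:gray2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:upper}.
\end{IEEEproof}

\subsection{Allocation of Write Pulses}

Water-filling gives no energy to cells of small weight. For $b\le s$ this is harmless. A cell with $b>s$ cannot be abandoned, because its term in \eqref{eq:gray2} grows with its age. Algorithm~\ref{algo} refreshes these cells at geometrically decreasing rates.

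\begin{algorithm}
\caption{Two-sided water-filling for a budget $\cE\ge1$}\label{algo}
\begin{algorithmic}[1]
\State Use the Gray code and the reader $\phi^{-1}$. Compute $\mu$ from \eqref{eq:level}.
\State If $w_b\ge4c\mu$, pulse cell $b$ at every write with energy $2\log(w_b/\mu)-1$.
\State If $w_b<4c\mu$ and $b\le s$, never pulse cell $b$.
\State The remaining cells, if any, are $b_0,\ldots,B-1$ for some $b_0>s$. At every write, independently, pulse such a cell $b$ with energy $2\log(2c)$ with probability
\[
q_b=\frac{1-2^{-1/4}}{2\log(2c)}\cdot2^{-(b-b_0)/4}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ with the following property. For all $B\ge1$, $s\ge0$, and $\cE\ge1$, every $\sigma$-slow stream, and every $n\ge1$, Algorithm~\ref{algo} satisfies
\begin{equation}
\En_n\le\cE,\qquad\MSE_n\le C_1\,c\log^3(2c)\cdot\W(\cE).
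\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:upper}.
\end{IEEEproof}

\begin{remark}[Fixed Pulses]\label{rem:fixed}
Suppose that each cell must receive the same pulse at every write, as in~\cite{Kim2021}. Give cell $b$ the energy $2\log^+(w_b/\mu)+2\log(2c)$. The total is $\cE+2B\log(2c)$, and the MSE is at most an absolute constant times $\W(\cE)$ (Appendix~\ref{pf:upper}). Randomization thus serves only to remove a term that is linear in $B$.
\end{remark}

\section{Lower Bound for All Number Formats}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ with the following property. For all $B\ge1$ and $s\ge0$, every blind scheme applied to the Gaussian random walk satisfies
\begin{equation}\label{eq:lower}
\MSE_n\ge\W(\En_n)/C_2\qquad\text{for every }n\ge1.
\end{equation}
This holds even if the reader is told the schedule and the ages of all cells.
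\end{theorem}

The bound does not depend on the energy spent before time $n$. By convexity, it also holds with time averages of the MSE and the energy. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the optimal MSE for every $\cE\ge1$, up to factors that depend only on $c$. We derive Theorem~\ref{thm:lower} from three lemmas.

\subsection{Cost of a Stale Set}

Fix the format $\phi$. Let $X$ be uniform on $\cX$, let $Y=\phi(X)$, and write $Y_K$ for the restriction of $Y$ to a set $K$ of cells. Let
\[
Z=X+\sigma G,\qquad Z_\rho=X+\rho G',
\]
where $G$ and $G'$ are standard Gaussian and $X,G,G'$ are independent.

\begin{definition}[Staleness Cost]
For a set $K$ of cells,
\begin{equation}
J_\rho(K)=I(Y_K;Y_{K^c},Z_\rho\mid Z),\qquad\theta(K)=\sup_{0<\rho\le\sigma}\rho^2J_\rho(K).
\end{equation}
\end{definition}

The cost $\theta$ involves neither the history nor the reader. Nevertheless, it bounds the MSE for all of them.

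\begin{lemma}\label{lem:history}
The cost is subadditive: $\theta(K\cup L)\le\theta(K)+\theta(L)$. Moreover, fix any ages at time $n$ and let $F$ be the set of stale cells. For the Gaussian random walk, every estimate of $X_n$ from $M_n$ has MSE at least $\theta(F)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:history}.
\end{IEEEproof}

The next lemma is the core of the proof. It shows that no format has many more inexpensive cells than the Gray code.

\begin{lemma}\label{lem:core}
For every format and every nonempty set $K$ of cells, $\theta(K)\ge10^{-5}\,w_{(|K|)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:core}.
\end{IEEEproof}

\subsection{From Stale Sets to Energy}

In~\cite{Kim2021}, the MSE is a sum over cells, and water-filling applies directly. Our cost is only subadditive. For the weights \eqref{eq:weights}, this loses only a constant factor.

\begin{lemma}\label{lem:energy}
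Let $f$ be a nonnegative, monotone, subadditive function on sets of cells such that $f(K)\ge w_{(1)}+\cdots+w_{(|K|)}$. Let $F$ contain each cell $b$ independently with probability $p_b$, where $\sum_b\log(1/p_b)\le\cE/2$. Then $\E f(F)\ge\W(\cE)/C_3$ for an absolute constant $C_3$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:energy}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Put $f(K)=4\cdot10^5\min_{L\supseteq K}\theta(L)$. This function is monotone, and it is subadditive by Lemma~\ref{lem:history}. For nonempty $K$, Lemma~\ref{lem:core} and Remark~\ref{rem:weights}(b) give $f(K)\ge4w_{(|K|)}\ge w_{(1)}+\cdots+w_{(|K|)}$.

Condition on the schedule, and let $\cE$ be the energy that it spends at time $n$. The stale set $F$ consists of the cells that fail at time $n$. By \eqref{eq:pulse}, it satisfies the hypothesis of Lemma~\ref{lem:energy}. Applying Lemma~\ref{lem:history} to each value of the ages, we find that the conditional MSE is at least
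\[
\E\,\theta(F)\ge\frac{\E f(F)}{4\cdot10^5}\ge\frac{\W(\cE)}{4\cdot10^5\,C_3}.
\]
Averaging over the schedule and using Jensen's inequality gives \eqref{eq:lower}.
\end{IEEEproof}

\begin{remark}[Independent Data]
Fix $B$, $n$, and a realization of the schedule, and let $s\to\infty$. The law of $(X_0,\ldots,X_n)$ tends to that of independent uniform words, and $w_b=4^b$ for large $s$. The MSE is continuous in this law, and $C_2$ does not depend on $s$. Hence \eqref{eq:lower} also holds for independent data, with $w_b=4^b$. The allocation of~\cite{Kim2021} has proxy MSE $\frac c2\W(\cE)$, so no blind scheme improves on it by more than the factor $cC_2/2$.
\end{remark}

\section{MSE and Energy Reduction}\label{sec:reduction}

\subsection{Closed Forms}

\begin{proposition}\label{prop:closed}
Let $0\le s\le B-1$.
\begin{enumerate}
\item If $\cE>2B(B-1)\log2$, then
\begin{equation}\label{eq:high}
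\W(\cE)=B\,2^{B-1}\exp\left(-\frac{\cE}{2B}\right)\cdot2^{-\frac{3(B-s)(B-s-1)}{2B}}.
\end{equation}
\item There is an absolute constant $C_4$ such that, for all $\cE\ge1$,
\begin{equation}\label{eq:free}
\W(\cE)\le C_4\,\sigma^2\sqrt{\cE}\,\exp\left(-\sqrt{\tfrac23\,\cE\log2}\right).
\end{equation}
If also $\cE\le(\min\{2s,B-1-s\})^2$, the reverse inequality holds with $1/C_4$ in place of $C_4$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{pf:closed}.
\end{IEEEproof}

The condition for \eqref{eq:high} is the same as for \eqref{eq:source}. For fixed $s$, the last factor of \eqref{eq:high} is $\Theta(2^{-3B/2})$. This gain comes on top of the factor $\Theta(B2^{-B})$ that~\cite{Kim2021} gained over uniform allocation.

The bound \eqref{eq:free} does not involve $B$. By Theorem~\ref{thm:upper}, an MSE of $D$ is therefore achievable for every word length with energy
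\begin{equation}\label{eq:law}
\left(\frac{3}{2\log2}+o(1)\right)\log^2\frac{\sigma^2}{D}\qquad\text{as }\frac{\sigma^2}{D}\to\infty\text{ with $c$ fixed}.
\end{equation}
By Theorem~\ref{thm:lower}, the leading constant is optimal for the Gaussian random walk whenever this energy is at most $(\min\{2s,B-1-s\})^2$.

\subsection{Comparison with Natural Binary}

The change of format is necessary for this gain. In natural binary, a failure during a carry causes an error of order $2^b$, however small the increment is.

\begin{theorem}\label{thm:binary}
Let $s\le B-1$. Write the Gaussian random walk in natural binary, with the reader $\phi^{-1}$ and any blind schedule. If $\MSE_n\le\sigma^2/600$, then $\En_n\ge(B-s)^2/3$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:binary}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:numerical}

The constants in the theorems are large and have not been optimized. We therefore evaluate the bounds directly in one example, without simulation. We take $\Delta=60$ as in~\cite{Kim2021}, so that $c\approx148.04$. The stream starts from the uniform distribution and moves by $-1$, $0$, or $1$ with probability $\frac13$ each. Moves that would leave $\cX$ are cancelled. The target is $\MSE_n\le0.006$ for all $n$.

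For the Gray code, we use a hand-tuned variant of Algorithm~\ref{algo}. A cell $b\le11$ receives energy $2\log(2^{14-b}c)$ at every write. A cell $b\ge12$ receives energy $2\log(8c)$ with probability $\min\{1,2^{-(b-19)/4}\}$, independently at each write. Let $P_b$ be the resulting failure probability per write, including skips. If $\delta_b(X_n)=j-\frac12$, cell $b$ contributes to \eqref{eq:gray1} only when $a_b\ge j$. Hence
\[
\MSE_n\le5\sum_b2^{-b}\sum_{j\ge1}(2j-1)^2P_b^j=5\sum_b2^{-b}\,\frac{P_b(1+6P_b+P_b^2)}{(1-P_b)^3}.
\]
In units of $5\cdot2^{-14}$, the ranges $b\le11$, $12\le b\le19$, and $b\ge20$ contribute less than $14.91$, $2.64$, and $1.98$. The target is thus met for every $B$, with expected energy below $450$. It is also met if the same pulses are applied at every write.

For natural binary with deterministic pulses, inequalities \eqref{eq:bin1} and \eqref{eq:bin2} of Appendix~\ref{pf:binary} apply with $\sigma=1$ and $\kappa=\frac13$. They force the failure probabilities to satisfy $p_0\le0.018$ and, by induction, $p_b\le0.075\cdot2^{-b}$. By \eqref{eq:pulse}, the energy is at least $2B\log(c/0.075)+B(B-1)\log2$. Table~\ref{tab} lists the values.

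\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Normalized Energy per Write for $\MSE\le0.006$}
\label{tab}
\centering
\begin{tabular}{|l|l|c|c|c|}\hline
Scheme & Data & $B=16$ & $B=32$ & $B=64$\\ \hline\hline
Water-filling of~\cite{Kim2021}, by \eqref{eq:source} & independent & $723$ & $2200$ & $7328$\\ \hline
Natural binary, any deterministic pulses & unit steps & $\ge409$ & $\ge1173$ & $\ge3765$\\ \hline
Gray code, fixed pulses & unit steps & $\le318$ & $\le545$ & $\le998$\\ \hline
Gray code, random skipping & unit steps & $\le318$ & $\le441$ & $\le450$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For a Gaussian random walk and budgets $\cE\ge1$, we determined the best MSE of blind, redundancy-free MRAM writing up to device-dependent constants. Water-filling remains the right principle, but it should be applied to the Gray code, with weights that peak at the scale of the increments. The energy for a fixed ratio $\MSE/\sigma^2$ then stops growing with the word length.

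The results concern the exponential failure proxy and a correctly initialized memory. The lower bound does not cover spare cells, non-bijective encoders, data-dependent pulse energies, or writers that sense the cells. The exact constant factor in the optimal MSE remains open.

\appendices

\section{Proof of Lemma~\ref{lem:walk}}\label{pf:walk}

The transition probability from $x$ to $y$ is
\[
\int\frac{g(z-x)\,g(z-y)}{\sum_{x'\in\cX}g(z-x')}\,dz.
\]
It is symmetric, so the walk is reversible and has uniform marginals. Since $g$ is unimodal, the denominator is at most $1+\max g<1.29$. The integral of the numerator is the $\mathcal N(0,4\sigma^2)$ density at $x-y$, which exceeds $0.12/\sigma$ for $|x-y|\le2\sigma$. This proves the second claim.

Now condition on $X_n=x$, and let $x_0$ be a point of $\cX$ nearest to $R_n$. Then $|x_0-x|\le2|R_n-x|$, so $\|x_0-x\|_4\le2\sqrt2\cdot3^{1/4}\sigma<3.73\sigma$. Given $R_n$, moving from distance $k$ to distance $k+1$ on either side of $x_0$ multiplies the probability of $X_{n+1}$ by at most $\exp(-k/(2\sigma^2))$. For $k\ge2\sigma$, this factor is at most $\exp(-1/\sigma)$. Hence $|X_{n+1}-x_0|$ is stochastically dominated by $2\sigma$ plus an exponential variable of mean $\sigma$. Its $L^4$ norm is at most $(2+24^{1/4})\sigma<4.22\sigma$.

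Thus one step from any state has $L^4$ norm below $8\sigma$. Reversibility and Minkowski's inequality give \eqref{eq:slow}.

\section{Proof of Lemma~\ref{lem:gray} and Theorem~\ref{thm:upper}}\label{pf:upper}

Suppose that the stored word differs from $\phi(x)$ on a set $S$ of cells and is read as $y$. We claim that
\begin{equation}\label{eq:pointwise}
(y-x)^2\le20\sum_{b\in S}\delta_b(x)^2.
\end{equation}
This is clear for $|S|\le1$. Otherwise, let $b'>b$ be the two largest elements of $S$. Flipping cell $b'$ moves $x$ by $2\delta_{b'}(x)$. The remaining flips stay within an aligned block of length $2^{b+1}$. Midpoints of levels $b$ and $b'$ are at least $2^b$ apart, so $2^b\le\delta_b(x)+\delta_{b'}(x)$. Hence $|y-x|\le4\delta_{b'}(x)+2\delta_b(x)$, and the Cauchy--Schwarz inequality gives \eqref{eq:pointwise}.

Cell $b$ is wrong only if a midpoint of level $b$ lies strictly between $X_{n-a_b}$ and $X_n$. This proves \eqref{eq:gray1}.

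Fix $a_b=a\ge1$ and put $z=8a\sigma$. The distance $\delta_b(X_n)$ is uniform on $\{\frac12,\frac32,\ldots,2^b-\frac12\}$, so the expectation in \eqref{eq:gray1} is at most $4^b$. By \eqref{eq:slow} and Markov's inequality, it is also at most
\[
2^{-b}\sum_{\delta\in\{1/2,3/2,\ldots\}}\min\left\{\delta^2,\frac{z^4}{\delta^2}\right\}\le2^{-b}\left(\frac43z^3+z^2\right)\le2^{-b}\cdot2z^3.
\]
Here we bounded the sum of a unimodal function by its integral plus its maximum. This proves \eqref{eq:gray2}.

Next, suppose that cell $b$ fails independently at each write with probability $P_b<1$, including skips. Then $\Pr(a_b\ge j)\le P_b^j$, which gives $\E a_b^3\le6P_b/(1-P_b)^3$. By \eqref{eq:gray2}, the contribution of cell $b$ to the MSE is at most an absolute constant times
\begin{equation}\label{eq:contribution}
w_bP_b\quad\text{if }b\le s,\qquad\frac{w_bP_b}{(1-P_b)^3}\quad\text{if }b>s.
\end{equation}
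The first bound also holds for $P_b=1$.

Consider Algorithm~\ref{algo}. Line 4 uses expected energy at most $1$. If line 2 applies to some cell, it uses at most $\cE-1$ in total by \eqref{eq:level}. Otherwise it uses nothing. Since $\cE\ge1$, we have $\En_n\le\cE$ in both cases. We now bound \eqref{eq:contribution}.
\begin{itemize}
\item In line 2, $P_b=c\exp(\frac12)\mu/w_b<\frac12$. The contribution is $O(c\mu)=O(c\min\{w_b,\mu\})$.
\item In line 3, the contribution is $O(w_b)$, and $w_b\le4c\min\{w_b,\mu\}$.
\item In line 4, $1-P_b=q_b/2$ and $w_b=w_{b_0}2^{-(b-b_0)}$. The contribution is $O(\log^3(2c)\,w_{b_0}2^{-(b-b_0)/4})$. The sum over $b\ge b_0$ is $O(c\log^3(2c)\min\{w_{b_0},\mu\})$.
\end{itemize}
Adding these bounds and using \eqref{eq:level} proves Theorem~\ref{thm:upper}. For Remark~\ref{rem:fixed}, apply \eqref{eq:contribution} with $P_b=\frac12\min\{1,\mu/w_b\}$.

\section{Proof of Lemma~\ref{lem:history}}\label{pf:history}

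We use the submodularity of entropy and the Gaussian maximum-entropy bound~\cite{Cover2006}. The latter implies that, if $G$ is standard Gaussian and independent of $(X,S)$, then for every function $\psi$,
\begin{equation}\label{eq:gauss}
I(X;X+\rho G\mid S)\le\frac{\E[(X-\psi(S))^2]}{2\rho^2}.
\end{equation}

\emph{1) Subadditivity.} We have
\[
J_\rho(K)=H(Y_K\mid Z)+H(Y_{K^c}\mid Z,Z_\rho)-H(Y\mid Z,Z_\rho).
\]
This is a submodular function of $K$. It is also nonnegative, so it is subadditive. Hence $\theta$ is subadditive.

\emph{2) Conditional independence of the history.} Define $R_{-1}$ as $X_0$ plus independent $\mathcal N(0,2\sigma^2)$ noise, and let $\mathbf R=(R_{-1},\ldots,R_n)$. For fixed $\mathbf R$, the joint density of the walk is proportional to
\[
\prod_{j=0}^ng(R_{j-1}-x_j)\,g(R_j-x_j)\ \propto\ \prod_{j=0}^n\exp\left(-\frac{(x_j-\bar R_j)^2}{2\sigma^2}\right),\qquad\bar R_j=\frac{R_{j-1}+R_j}{2}.
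\]
Thus $X_0,\ldots,X_n$ are independent given $\mathbf R$, and the conditional law of $X_j$ depends only on $\bar R_j$. By Definition~\ref{def:walk}, $R_{j-1}-X_j$ and $R_j-X_j$ are independent $\mathcal N(0,2\sigma^2)$ variables, independent of $X_j$. Therefore $(X_j,\bar R_j)$ has the same law as $(X,Z)$.

Write $M_n=(U',V')$, where $U'$ is the content of $F$ and $V'=\phi_{F^c}(X_n)$. Since $U'$ is a function of $X_0,\ldots,X_{n-1}$, it is independent of $X_n$ given $\mathbf R$. Let $D$ be the MSE of some estimate of $X_n$ from $M_n$. Then
\[
D\ge\E\operatorname{Var}(X_n\mid\mathbf R,U',V')=\E\operatorname{Var}(X\mid Z,Y_{F^c}).
\]
By \eqref{eq:gauss},
\begin{equation}\label{eq:part1}
I(Y_F;Z_\rho\mid Y_{F^c},Z)\le\frac{D}{2\rho^2}.
\end{equation}

\emph{3) Entropy of the memory.} Let $F_a$ be the set of cells of age $a$. By conditional independence,
\[
H(U'\mid\mathbf R)=\sum_{a\ge1}H(Y_{F_a}\mid Z)\ge H(Y_F\mid Z).
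\]
Let $\widetilde Z$ be $X_n$ plus fresh $\mathcal N(0,\sigma^2)$ noise. Since conditioning reduces entropy,
\[
H(M_n\mid\widetilde Z)\ge H(V'\mid\widetilde Z)+H(U'\mid\mathbf R,X_n,\widetilde Z)\ge H(Y_{F^c}\mid Z)+H(Y_F\mid Z).
\]
The right side equals $H(X\mid Z)+I(Y_F;Y_{F^c}\mid Z)$. Also, $M_n-X_n-\widetilde Z$ is a Markov chain, so \eqref{eq:gauss} gives
\[
I(M_n;\widetilde Z)=I(X_n;\widetilde Z)-I(X_n;\widetilde Z\mid M_n)\ge I(X;Z)-\frac{D}{2\sigma^2}.
\]
Adding the two bounds, we obtain
\[
H(M_n)\ge H(X)+I(Y_F;Y_{F^c}\mid Z)-\frac{D}{2\sigma^2}.
\]
There are no spare cells, so $H(M_n)\le B\log2=H(X)$. Hence $I(Y_F;Y_{F^c}\mid Z)\le D/(2\sigma^2)$. With \eqref{eq:part1} and the chain rule, this gives $J_\rho(F)\le D/\rho^2$ for all $\rho\le\sigma$.

\section{Proof of Lemma~\ref{lem:core}}\label{pf:core}

For distributions $P,Q$ on a finite set, let $\TV(P,Q)=\frac12\|P-Q\|_1$ and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities~\cite[Sec.~2.4]{Tsybakov2009}
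\begin{equation}\label{eq:divergences}
\TV\le h,\qquad h^2\le\mathsf{KL},\qquad\TV\le\sqrt{\mathsf{KL}/2}.
\end{equation}
Call a distribution \emph{flat} if it is uniform on its support. For flat $P$ and $Q$, we have the stronger bound
\begin{equation}\label{eq:flat}
\TV(P,Q)\le h^2(P,Q).
\end{equation}
Indeed, let the supports have sizes $a\ge a'$ and share $m$ points. Then $\TV=1-m/a\le1-m^2/(aa')\le2(1-m/\sqrt{aa'})=h^2$.

Put $\omega=w_{(|K|)}$ and $k=B-|K|$. Suppose, for a contradiction, that $\theta(K)<10^{-5}\omega$. Let $U=Y_K$, $V=Y_{K^c}$, $Z'=Z_\sigma$, and $\varepsilon=10^{-5}\omega/\sigma^2\le10^{-5}$. Then
\begin{equation}\label{eq:eps}
J_\sigma(K)=I_1+I_2\le\varepsilon,\qquad I_1=I(U;V\mid Z),\quad I_2=I(U;Z'\mid V,Z).
\end{equation}
Let $P_z$ be the conditional law of $U$ given $Z=z$.

\emph{1) The law $P_Z$ is nearly flat.} Let $\xi$, $\eta$, and $\zeta$ be the conditional laws of $U$ given $(V,Z)$, $(V,Z')$, and $(V,Z,Z')$, respectively. By \eqref{eq:divergences} and the symmetry between $Z$ and $Z'$,
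\begin{equation}\label{eq:hell}
\begin{gathered}
\E h^2(P_Z,\xi)\le I_1,\qquad\E h^2(\xi,\zeta)=\E h^2(\eta,\zeta)\le I_2,\\
\E h^2(P_Z,\zeta)=\E h^2(P_{Z'},\zeta)\le\varepsilon.
\end{gathered}
\end{equation}
Since $\phi$ is a bijection, $U$ is uniform given $V$. Also, $Z$ and $Z'$ are independent given $(U,V)$. Bayes' rule therefore gives
\[
\zeta(u)=\frac{\xi(u)\eta(u)}{\lambda},\qquad\lambda=\sum_u\xi(u)\eta(u).
\]
Let $A=\{u:\eta(u)\ge\lambda/4\}$, which is nonempty because $\lambda\le\max\eta$. Outside $A$ we have $\zeta\le\xi/4$, so $\xi\le4(\sqrt\xi-\sqrt\zeta)^2$. On $A$ we have
\[
(\sqrt\xi-\sqrt\lambda)^2=\frac\lambda\eta(\sqrt\zeta-\sqrt\eta)^2\le4(\sqrt\zeta-\sqrt\eta)^2.
\]
Thus $\E\|\sqrt\xi-\sqrt\lambda\,\mathbf 1_A\|_2^2\le8I_2$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\|\sqrt{P_Z}-\sqrt\lambda\,\mathbf 1_A\|_2^2\le\left(\sqrt{I_1}+\sqrt{8I_2}\right)^2\le9\varepsilon.
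\]
Let $\gamma\in[0,1]$ be the cosine of the angle between $\sqrt{P_Z}$ and $\mathbf 1_A$. The squared norm above is at least $1-\gamma^2$. The squared Hellinger distance from $P_Z$ to the uniform law on $A$ is $2(1-\gamma)\le2(1-\gamma^2)$.

For each $z$, let $\pi_z$ be a flat distribution nearest to $P_z$ in $h$, with ties broken in a fixed order. We have shown that
\begin{equation}\label{eq:nearflat}
\E h^2(P_Z,\pi_Z)\le18\varepsilon.
\end{equation}
Apply Minkowski's inequality along $\pi_Z,P_Z,\zeta,P_{Z'},\pi_{Z'}$. By \eqref{eq:flat}, \eqref{eq:hell}, and \eqref{eq:nearflat},
\begin{equation}\label{eq:linear}
\E\,\TV(\pi_Z,\pi_{Z'})\le\E h^2(\pi_Z,\pi_{Z'})\le(2\sqrt{18}+2)^2\varepsilon\le110\varepsilon.
\end{equation}
It is essential below that this bound is of order $\varepsilon$ and not $\sqrt\varepsilon$.

\emph{2) The law $P_Z$ is nearly constant on long blocks.} The indices $b$ with $w_b\ge\omega$ form an interval $\{b_1,\ldots,b_2\}$. It contains $\min\{s,B-1\}$ and has at least $k+1$ elements. Hence
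\begin{equation}\label{eq:interval}
b_2-b_1\ge k,\qquad2^{b_1}\ge\max\{1,\sqrt\omega\},\qquad2^{b_2}\le\sigma^3/\omega.
\end{equation}
Divide $\cX$ into aligned blocks of length $2^{b_2+1}$. Divide each block into $r$ consecutive segments of length $\min\{\sigma,N\}$. If $\sigma\ge N$, then $r=1$. Otherwise $r=2^{b_2+1}/\sigma\le2\sigma^2/\omega$. In both cases, $r\varepsilon\le2\cdot10^{-5}$.

Define
\[
Q_x=\E[\pi_Z\mid X=x],\qquad\alpha(x)=\E[\TV(\pi_Z,Q_x)\mid X=x].
\]
Given $X$, the variables $Z$ and $Z'$ are independent and identically distributed. So convexity and \eqref{eq:linear} give $\E\alpha(X)\le110\varepsilon$.

If $|x-y|\le2\sigma$, the minimum of the $\mathcal N(x,\sigma^2)$ and $\mathcal N(y,\sigma^2)$ densities has integral greater than $\frac14$. Integrating $\TV(Q_x,Q_y)\le\TV(Q_x,\pi_z)+\TV(\pi_z,Q_y)$ against this minimum gives
\begin{equation}\label{eq:neighbors}
\TV(Q_x,Q_y)\le4\alpha(x)+4\alpha(y).
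\end{equation}
In a block $\beta$, let $x_j$ minimize $\alpha$ over the $j$th segment, and put $Q^\beta=Q_{x_1}$. For $x\in\beta$, apply \eqref{eq:neighbors} from $x$ to the minimizer in its own segment, and then through consecutive segments to $x_1$. This yields
\[
\TV(Q_x,Q^\beta)\le4\alpha(x)+8\sum_{j=1}^r\alpha(x_j).
\]
The last sum is at most $r$ times the average of $\alpha$ over $\beta$. From now on, let $\beta$ be the block that contains $X$. Using \eqref{eq:nearflat} as well, we obtain
\begin{equation}\label{eq:block}
\E\,\TV(P_Z,Q^\beta)\le\sqrt{18\varepsilon}+(5+8r)\cdot110\varepsilon\le\sqrt{18\varepsilon}+1430\,r\varepsilon<0.05.
\end{equation}

\emph{3) The other $k$ cells cannot locate $X$ within its block.} Set $\rho=\sqrt\omega/50\le\sigma$, so that $J_\rho(K)\le10^{-5}\omega/\rho^2=0.025$. For a pattern $u$, consider the event
\[
\mathcal A(u)=\left\{|\phi^{-1}(u,V)-Z_\rho|\le3\rho\right\}.
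\]
Since $\phi^{-1}(U,V)=X$, we have $\Pr(\mathcal A(U))\ge0.997$.

Given $(X,Z,Z_\rho)$, draw $\widehat U$ from $P_Z$ and $U^*$ from $Q^\beta$. The divergence between the laws of $(U,V,Z,Z_\rho)$ and $(\widehat U,V,Z,Z_\rho)$ is $J_\rho(K)$. By \eqref{eq:divergences}, their total variation distance is below $0.12$. By \eqref{eq:block}, replacing $\widehat U$ with $U^*$ changes the probability of the event by less than $0.05$. Finally, $|Z_\rho-X|\le3\rho$ except with probability at most $0.003$. Therefore
\begin{equation}\label{eq:likely}
\Pr\left(|\phi^{-1}(U^*,V)-X|\le6\rho\right)\ge0.997-0.12-0.05-0.003>0.8.
\end{equation}

Given $(\beta,U^*)$, the value $X$ is uniform on a block of length $2^{b_2+1}$. The event in \eqref{eq:likely} requires $X$ to lie within $6\rho$ of one of the $2^k$ integers $\phi^{-1}(U^*,v)$. By \eqref{eq:interval}, its probability is at most
\[
\frac{2^k(1+12\rho)}{2^{b_2+1}}=\frac{2^k(1+0.24\sqrt\omega)}{2^{b_2+1}}\le\frac{1.24\cdot2^{k+b_1}}{2^{b_2+1}}\le0.62.
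\]
This contradicts \eqref{eq:likely}.

\section{Proof of Lemma~\ref{lem:energy}}\label{pf:energy}

Let $D=\E f(F)$. Let $\mu$ be the level for $\cE$, and let $\ell\ge1$ be the number of weights with $w_b\ge\mu$. By \eqref{eq:level} and Remark~\ref{rem:weights}(b), $\W(\cE)\le5\ell\mu$. It suffices to show that $D$ is at least an absolute constant times $\ell\mu$.

\emph{1) Reliable and unreliable cells.} We first note that
\begin{equation}\label{eq:successes}
\sum_b(1-p_b)\le2\ell^2.
\end{equation}
This is trivial if $\ell=B$. Otherwise, by Remark~\ref{rem:weights}(a), the $j$th smallest of the weights $w_b\ge\mu$ is at most $4^j\mu$. Then $\sum_b(1-p_b)\le\sum_b\log(1/p_b)\le\cE/2\le\ell(\ell+1)\log2\le2\ell^2$.

Let $S=\{b:p_b\le1/(8\ell^2)\}$ and $f_b=f(\{b\})$. By \eqref{eq:successes}, $|S|\le4\ell^2$, so $\sum_{b\in S}p_b\le\frac12$. For $b\in S$, the event $F\cap S=\{b\}$ thus has probability at least $p_b/2$. These events are disjoint, so monotonicity gives
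\begin{equation}\label{eq:reliable}
\sum_{b\in S}p_bf_b\le2D.
\end{equation}
Now take $m=17\ell^3$ independent copies of $F$. The probability that their union misses a cell of $S^c$ is at most
\[
\sum_{b\notin S}(1-p_b)^m\le2\ell^2\exp\left(-\frac{m-1}{8\ell^2}\right)\le2\ell^2\exp(-2\ell)<\frac12.
\]
The expected value of $f$ on the union is at most $mD$ by subadditivity. Hence
\begin{equation}\label{eq:unreliable}
f(S^c)\le2mD.
\end{equation}

\emph{2) Comparison with the weights.} Put $\widetilde w_b=w_b/2$ if $w_b\ge4mD$, and $\widetilde w_b=0$ otherwise. Fix $y>0$. Let $K=S^c\cup\{b\in S:f_b\le y\}$, and let $L$ be the index set of the $|K|$ smallest weights. By subadditivity, \eqref{eq:unreliable}, and the hypothesis on $f$,
\[
\sum_{b\in S:\,f_b\le y}f_b\ge\max\Big\{0,\ \sum_{b\in L}w_b-2mD\Big\}\ge\sum_{b\in L}\widetilde w_b.
\]
Adding $(B-|K|)y$ to both sides gives
\begin{equation}\label{eq:compare}
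\sum_{b\in S}\min\{f_b,y\}\ge\sum_b\min\{\widetilde w_b,y\}.
\end{equation}
Let $\Gamma(x)=x$ for $0\le x\le1$ and $\Gamma(x)=1+\log x$ for $x\ge1$. For $\nu>0$ and $0<p\le1$,
\[
\Gamma(x/\nu)=\int_\nu^\infty\min\{x,y\}\,\frac{dy}{y^2},\qquad\log(1/p)+px\ge\Gamma(x).
\]
Take $\nu=\mu/2$. By \eqref{eq:reliable} and \eqref{eq:compare},
\[
\frac\cE2+\frac{4D}{\mu}\ge\sum_{b\in S}\left(\log\frac1{p_b}+\frac{2p_bf_b}{\mu}\right)\ge\sum_{b\in S}\Gamma\left(\frac{2f_b}\mu\right)\ge\sum_{b:\,w_b\ge4mD}\Gamma\left(\frac{w_b}\mu\right).
\]
Substituting \eqref{eq:level} for $\cE/2$, we obtain
\begin{equation}\label{eq:final}
\frac{4D}{\mu}\ge\ell-\sum_{b:\,\mu\le w_b<4mD}\left(1+\log\frac{w_b}\mu\right).
\end{equation}

\emph{3) The remaining sum.} We may assume that $D\le\ell\mu$, so $4mD\le68\ell^4\mu$. By Remark~\ref{rem:weights}(c), the sum in \eqref{eq:final} is at most $2(1+\log_2(68\ell^4))^2$. This is at most $\ell/2$ for all $\ell\ge\ell_0$, where $\ell_0$ is an absolute constant. For such $\ell$, we get $D\ge\ell\mu/8$.

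Let $\ell<\ell_0$. If the sum is empty, then $D\ge\ell\mu/4$. Otherwise $4mD>\mu$, and so $D\ge\ell\mu/(68\ell_0^4)$.

\section{Proof of Proposition~\ref{prop:closed}}\label{pf:closed}

By Remark~\ref{rem:weights}(a), $\sum_b\log(w_b/w_{(1)})\le B(B-1)\log2$. Under the first hypothesis, we therefore have $\mu<w_{(1)}$. Then \eqref{eq:level} gives
\[
\W(\cE)=B\mu=B\Big(\prod_bw_b\Big)^{1/B}\exp\left(-\frac{\cE}{2B}\right).
\]
Since $w_b=4^b\,8^{-\max\{b-s,0\}}$, this is \eqref{eq:high}.

The weights \eqref{eq:weights} belong to the infinite family that consists of $\sigma^24^{-j}$ for $j\ge0$ and $\sigma^22^{-j}$ for $j\ge1$. Hence $\W(\cE)$ is at most the water-filling value of this family. Write the level of this family as $\sigma^22^{-x}$ with $x\ge0$. Then
\[
\frac{\cE}{2\log2}=\sum_{j\ge0}\max\{x-2j,0\}+\sum_{j\ge1}\max\{x-j,0\}.
\]
The first sum linearly interpolates $x^2/4+x/2$ at the even integers. The second interpolates $x^2/2-x/2$ at the integers. Consequently,
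\[
0\le\cE-\tfrac32x^2\log2\le1.
\]
The water-filling value of the family is $\Theta((1+x)\sigma^22^{-x})$, which proves \eqref{eq:free}.

If $\cE\le(\min\{2s,B-1-s\})^2$, then $x\le\min\{2s,B-1-s\}$, because $\frac32\log2>1$. Every member of the family at or above the level is then one of the weights \eqref{eq:weights}. So the two problems have the same level, and $\W(\cE)\ge(1+\lfloor x\rfloor)\sigma^22^{-x}$. This gives the reverse inequality.

\section{Proof of Theorem~\ref{thm:binary}}\label{pf:binary}

Consider any Markov stream with uniform marginals whose transition probabilities are at least $\kappa/\sigma$ at distances below $2\sigma$. By Lemma~\ref{lem:walk}, the Gaussian random walk has $\kappa=1/11$. Condition on the schedule. Let $D$ be the conditional MSE at time $n$, and let $p_b$ be the failure probabilities at time $n$.

Condition also on $X_{n-1}$ and $M_{n-1}$. The aligned block of length $2\sigma$ that contains $X_{n-1}$ has one half on which digit $s$ differs from the stored bit. If $X_n$ is the $j$th point of this half and cell $s$ fails, the error is at least $\min\{j,\sigma+1-j\}$. Hence
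\begin{equation}\label{eq:bin1}
D\ge p_s\,\frac\kappa\sigma\sum_{j=1}^\sigma\min\{j,\sigma+1-j\}^2\ge\frac{\kappa\sigma^2p_s}{12}.
\end{equation}

Now let $b>s$. With probability $\sigma2^{-b}$, the value $X_{n-1}$ lies in $[z-\sigma,z+\sigma)$ for some odd multiple $z$ of $2^b$. Digit $b$ differs from the stored bit on one half of this interval, and $X_n$ lands in that half with probability at least $\kappa$. Suppose that this happens, cell $b$ fails, and cell $b-1$ succeeds. Then the stored number and $X_n$ differ in digit $b$ and agree in digit $b-1$. They lie in opposite quarters modulo $2^{b+1}$, so they differ by more than $2^{b-1}$. Hence
\begin{equation}\label{eq:bin2}
D\ge\frac\kappa4\,\sigma2^b\,p_b(1-p_{b-1}).
\end{equation}

Let $\kappa=1/11$ and suppose that $D\le\sigma^2/300$. Then \eqref{eq:bin1} gives $p_s\le\frac12$. By induction, \eqref{eq:bin2} gives $p_b\le2^{s-b-1}$ for all $b\ge s$. By \eqref{eq:pulse}, the energy at time $n$ is at least $(B-s)(B-s+1)\log2$.

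If $\MSE_n\le\sigma^2/600$, Markov's inequality shows that $D\le\sigma^2/300$ with probability at least $\frac12$ over the schedule. Therefore $\En_n\ge\frac12(B-s)^2\log2\ge(B-s)^2/3$.

\begin{thebibliography}{99}

\bibitem{Khvalkovskiy2013}
A.~V. Khvalkovskiy \emph{et al.}, ``Basic principles of STT-MRAM cell operation in memory arrays,'' \emph{J. Phys. D: Appl. Phys.}, vol.~46, no.~7, 074001, 2013.

\bibitem{Kim2021}
Y.~Kim, Y.~Jeon, H.~Choi, C.~Guyot, and Y.~Cassuto, ``Optimizing write fidelity of MRAMs via iterative water-filling algorithm,'' arXiv:2112.02842, 2021.

\bibitem{Kim2020}
Y.~Kim, Y.~Jeon, C.~Guyot, and Y.~Cassuto, ``Optimizing the write fidelity of MRAMs,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, arXiv:2001.03803.

\bibitem{Bedrosian1958}
E.~Bedrosian, ``Weighted PCM,'' \emph{IRE Trans. Inf. Theory}, vol.~4, no.~1, pp.~45--49, 1958.

\bibitem{Kim2018}
Y.~Kim, M.~Kang, L.~R. Varshney, and N.~R. Shanbhag, ``Generalized water-filling for source-aware energy-efficient SRAMs,'' \emph{IEEE Trans. Commun.}, vol.~66, no.~10, 2018, arXiv:1710.07153.

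\bibitem{Crimmins1969}
T.~R. Crimmins, H.~M. Horwitz, C.~J. Palermo, and R.~V. Palermo, ``Minimization of mean-square error for data transmitted via group codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, pp.~72--78, 1969.

\bibitem{Tian2026}
A.~Tian, ``On a coding problem of Harper,'' arXiv:2612.33646, 2026.

\bibitem{Ryu2026}
D.~Ryu, Y.~Cassuto, and Y.~Kim, ``Joint optimization of multi-cell representation and flash channels for processing-in-memory,'' arXiv:2612.21506, 2026.

\bibitem{Ahlswede1989}
R.~Ahlswede and Z.~Zhang, ``Coding for write-efficient memory,'' \emph{Inf. Comput.}, vol.~83, no.~1, pp.~80--97, 1989.

\bibitem{Zhou2009}
P.~Zhou, B.~Zhao, J.~Yang, and Y.~Zhang, ``Energy reduction for STT-RAM using early write termination,'' in \emph{Proc. IEEE/ACM Int. Conf. Comput.-Aided Design}, 2009, pp.~264--268.

\bibitem{Gray1953}
F.~Gray, ``Pulse code communication,'' U.S. Patent 2,632,058, 1953.

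\bibitem{Bund2026}
J.~Bund, C.~Lenzen, and M.~Medina, ``Codes for metastability-containing addition,'' arXiv:2602.06467, 2026.

\bibitem{Tanner1987}
M.~A. Tanner and W.~H. Wong, ``The calculation of posterior distributions by data augmentation,'' \emph{J. Amer. Statist. Assoc.}, vol.~82, no.~398, pp.~528--540, 1987.

\bibitem{Cover2006}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Tsybakov2009}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
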